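# Structural Causal Bandits: How Many Pulls Does Confounding Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many pulls are needed to find a near-optimal intervention when unobserved confounders are present. Lee and Bareinboim reduced this search to the arms of the possibly-optimal minimal intervention sets (POMISs). We show that the number of these arms can overstate the cost of the search exponentially, and we limit how much can be saved. Suppose that there are $n$ manipulable variables with $d$ values each, that the reward is bounded, that all endogenous variables are observed after a pull, and that the accuracy $\epsilon\le 1/16$ is fixed. On the smallest diagram where POMISs prune nothing, there are $(d+1)^n$ arms, and no mean reward is identifiable from the other arms. We prove that the minimax number of pulls there lies between $(d+1/3)^n$ and $(d+5/8)^n$, up to subexponential factors. For an arbitrary diagram, even an unknown one, $(d+0.97)^n$ pulls suffice up to polynomial factors. Finally, for fixed $d$, exponentially fewer pulls than POMIS arms suffice on every known diagram whose largest POMIS holds an exponentially small share of those arms.

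## 1 Introduction

In a multi-armed bandit with $N$ unrelated arms, finding an $\epsilon$-optimal arm takes on the order of $N/\epsilon^2$ pulls [Even-Dar et al., 2006]. In a causal bandit the arms are interventions on one system, and a pull also reveals the state of that system [Lattimore et al., 2016]. Since $n$ variables with $d$ values admit $(d+1)^n$ interventions, much depends on whether the causal structure can shorten the search.

Lee and Bareinboim [2018] determined which intervention sets can be optimal given a causal diagram, and called them POMISs. If the reward is unconfounded, its parents form the only POMIS, which leaves at most $d^n$ arms. With unobserved confounders (UCs), all $(d+1)^n$ arms may survive. Their solver runs a standard bandit algorithm on the survivors. This approach has since been extended to unknown diagrams [Elahi et al., 2024] and to Markov equivalence classes [Park and Lee, 2026].

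A second line of work shares samples among arms. Xiong and Chen [2022] use effects that are identifiable from observation. Zhang and Bareinboim [2022] and Sawarni et al. [2023] use the factorization into c-components. Wei et al. [2023] pool samples through a canonical parametrization of the model, and Elahi et al. [2026] study information-directed sampling.

Now consider the diagram $B_n$ whose only edges are $V_i\to Y$ and $V_i\leftrightarrow Y$ for $1\le i\le n$. We call it the *bow star*. Every set of variables is a POMIS, and every arm has its own c-factor. In fact, the mean of any one arm can change while the distributions under all other arms stay fixed (Appendix B). The only earlier worst-case bounds we know for this diagram are the immediate ones, $d^n$ from below and $(d+1)^n$ from above.

Neither is the truth. Our contributions are the following. (1) We prove a lower bound of order $(d+1/3)^n/\epsilon^2$ on the bow star, against adaptive agents that see every endogenous variable (Thm. 4). (2) For fixed $\epsilon$, we give an agent with base $d+5/8$ on the bow star (Thm. 10), and one with base $d+0.97$ that needs no diagram (Cor. 9). (3) For fixed $d$ and $\epsilon$, we show on arbitrary diagrams that the number of POMIS arms can be the right answer, up to a factor $e^{o(n)}$, only if a single POMIS holds an $e^{-o(n)}$ share of them (Cor. 8).

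**Big picture.** Table 1 lists bounds on the base of the exponential growth of $\epsilon^2$ times the minimax number of pulls. For binary variables, the cost of the bow star lies between about $2.33^n$ and $2.63^n$. The first two rows show that the saving needs both the post-intervention observations and an accuracy that is not too small. We do not determine the exact base, and we count pulls rather than running time.

| Diagram | Feedback | Accuracy | Lower | Upper |
|---|---|---|---|---|
| bow star | reward only | $\epsilon\le1/16$ | $d+1$ | $d+1$ |
| bow star | full | $\epsilon\le(1-1/d)^n/16$ | $d+1$ | $d+1$ |
| bow star | full | fixed $\epsilon\le 1/16$ | $d+1/3$ | $d+5/8$ |
| worst case, known or unknown | full | fixed $\epsilon\le1/16$ | $d+1/3$ | $d+0.97$ |

Table 1: Bounds on the exponential base.

Several ingredients are borrowed. Setting a variable to the value it would have taken anyway changes nothing [Pearl, 2000, Ch. 7]. This fact underlies the natural bounds [Manski, 1990], their use in bandits [Zhang and Bareinboim, 2017], and the inclusion–exclusion inequalities of Kang and Tian [2006]. Damping an alternating sum at the price of a small bias is familiar from Linial and Nisan [1990], Orlitsky et al. [2016], and Polyanskiy et al. [2017]. Estimating most arms from shared data and pulling the rest directly follows Lattimore et al. [2016].

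### Preliminaries: notation and sample complexity

A structural causal model (SCM) has endogenous variables $\mathbf V=\{V_1,\dots,V_n,Y\}$ and mutually independent exogenous variables $\mathbf U$. Each $V_i$ takes values in $\{0,\dots,d-1\}$, where $d\ge2$. The reward $Y$ lies in $[0,1]$ and has no children. An SCM *conforms* to an acyclic diagram $G$ if each variable $V$ is a function $f_V$ of its parents and of some exogenous variables, and two variables share an exogenous argument only if a bidirected edge joins them. Functions may ignore arguments.

An arm $a=do(\mathbf x)$ *sets* some of the $V_i$ and leaves the others *free*. We write $Y_a(\mathbf u)$ for its reward on the unit $\mathbf u$, and $\mu_a$ for its mean. It is $\epsilon$-optimal if $\mu_a\ge\max_b\mu_b-\epsilon$. Each pull uses a fresh unit. Under *full feedback* the agent sees the resulting values of $\mathbf V$. Under *reward feedback* it sees only $Y$.

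Let $m_\epsilon(G)$ be the least $m$ such that some agent, given $G$ and at most $m$ pulls with full feedback, returns an $\epsilon$-optimal arm with probability at least $3/4$ in every conforming SCM. The agent may randomize, adapt, and pull any arm. Define $m^Y_\epsilon(G)$ likewise for reward feedback. Throughout, $0<\epsilon\le1/2$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The graph $G_{\overline{\mathbf X}}$ is $G$ without the edges that have an arrowhead in $\mathbf X$. Within the ancestors of $Y$ in this graph, close $\{Y\}$ under children and bidirected neighbors. Lee and Bareinboim [2018] call the result the MUCT, and call its outside parents $\mathsf{IB}(G_{\overline{\mathbf X}},Y)$. We use two of their results (their Prop. 5, and Thm. 6 with its proof):

- $\mathbf X$ is a POMIS if and only if $\mathsf{IB}(G_{\overline{\mathbf X}},Y)=\mathbf X$.
- In every conforming SCM, some *POMIS arm*, that is, an arm that sets exactly a POMIS, is optimal.

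We write $N$ for the number of POMIS arms and $N_{\max}$ for the number of arms of a largest POMIS.

## 2 Overlap among POMIS arms

It is convenient to describe a POMIS by the variables that it leaves to act on the reward.

**Definition 1 (Territory).** A set $\mathbf T\ni Y$ is a *territory* if, inside the induced subgraph $G[\mathbf T]$,

- (T1) every variable has a directed path to $Y$, and
- (T2) every variable is reachable from $Y$ along bidirected edges and forward directed edges.

Its *border* is $\mathbf X(\mathbf T)=pa(\mathbf T)\setminus\mathbf T$.

**Proposition 1.** *The map $\mathbf T\mapsto\mathbf X(\mathbf T)$ is a bijection from territories to POMISs. Moreover, $N=(d+1)^n$ if and only if $G$ contains $B_n$.*

### Property 1. Releasing redundant interventions

Call a variable outside $\mathbf T$ *attached* if it has a parent or a bidirected neighbor in $\mathbf T$. Let $\mathbf O=\mathbf V\setminus(\mathbf T\cup\mathbf X(\mathbf T))$. Let $\mathbf E$ consist of the attached variables of $\mathbf O$ and their descendants in $G[\mathbf O]$.

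**Definition 2 (Releasable variable).** A border variable is *releasable* if it is attached or has a parent in $\mathbf E$. We denote the set of these variables by $\mathbf R(\mathbf T)$.

On the bow star, every variable that an arm sets is releasable. If its natural value equals the imposed one, we could have left it free and obtained the same reward. The next result extends this observation to every diagram without leaving the POMIS arms.

**Proposition 2 (Release).** *Let $a=do(\mathbf x)$ be a POMIS arm with territory $\mathbf T$. There are distinct POMIS arms $a_{\mathbf S}$, for $\mathbf S\subseteq\mathbf R(\mathbf T)$, determined by $G$, $a$ and $\mathbf S$, with the following property. In every conforming SCM there are indicators $Z_V=Z_V(a,\mathbf u)$, for $V\in\mathbf R(\mathbf T)$, such that, writing $Z_{\mathbf S}=\prod_{V\in\mathbf S}Z_V$:*

*(i) Under $a_{\mathbf S}$, the variables in $\mathbf S$ take the values $\mathbf x[\mathbf S]$ if and only if $Z_{\mathbf S}=1$. In that case $Y_{a_{\mathbf S}}(\mathbf u)=Y_a(\mathbf u)$.*

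*(ii) If $\mathbf T$ and $\mathbf u$ are fixed and $\mathbf x$ is uniform, the $Z_V$ are independent Bernoulli$(1/d)$ variables.*

Part (ii) averages over arms rather than units. This is why we need no positivity or noise assumption.

### Property 2. Many POMISs force many releasable variables

**Proposition 3.** *Distinct territories have distinct sets $\mathbf R(\mathbf T)$.*

Hence at most $\sum_{j<r}\binom nj$ POMISs have fewer than $r$ releasable variables.

## 3 Lower bounds on the number of pulls

Call $V_i$ a *bow* if both $V_i\to Y$ and $V_i\leftrightarrow Y$ are present. In the following bound, each bow costs more than an ordinary parent.

**Theorem 4 (Price of confounding).** *Let $G$ be any diagram in which $Y$ has $n_1$ bows and $n_0$ other parents, and let $Q=d^{n_0}(d+1/3)^{n_1}$. If $Q\ge256$ and $\epsilon\le1/16$, then*
$$m_\epsilon(G)\ge\frac{Q}{342\,\epsilon^2}.$$

The proof hides a bonus on one arm. Through the UCs, the reward mechanism can tell which variables were moved from their natural values. The bonus cancels exactly if the agent sets a variable that the hidden arm leaves free. The agent could instead leave many variables free and wait for them to take the hidden values by chance. To defeat this, the bonus is paid only when enough of the hidden values were actually imposed. For $d=2$, balancing the two obstacles gives the base $7/3$.

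The number of POMIS arms becomes exactly right if the feedback is weaker or the accuracy is extreme.

**Theorem 5.** *Let $G$ contain $B_n$, and suppose $N=(d+1)^n\ge256$. Then*

*(i) $m^Y_\epsilon(G)=\Theta(N/\epsilon^2)$ for $\epsilon\le1/16$, and*

*(ii) $m_\epsilon(G)=\Theta(N/\epsilon^2)$ for $\epsilon\le(1-1/d)^n/16$.*

## 4 Algorithms with fewer pulls than arms

By Prop. 2, pulls of $a_{\mathbf S}$ reveal $\mathbb E[Y_aZ_{\mathbf S}]$. We therefore seek a combination $W=\sum_{\mathbf S}c_{|\mathbf S|}Z_{\mathbf S}$ that is close to $1$ on most units, so that $\mathbb E[Y_aW]\approx\mu_a$. The choice $W=Z_\emptyset$ uses the arm $a$ alone. To save pulls, we spread exponentially small coefficients over many sets. A threshold blurred by Poisson noise achieves this.

**Lemma 6 (Smoothed threshold).** *Let $\lambda\ge0$, let $h$ be an integer, and put $F(k)=\Pr(k+\mathrm{Poi}(\lambda)\ge h)$. Let $c_\ell$ be the $\ell$-th forward difference of $F$ at $0$, so that $F(k)=\sum_\ell c_\ell\binom k\ell$ for all integers $k\ge0$. Put $\Gamma=12\cdot2^{-h}e^{\lambda}$. Then*

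*(i) $\sum_{\mathbf S}c_{|\mathbf S|}^2\prod_{i\in\mathbf S}p_i\le\Gamma$ for every finite family $p_i\ge0$ with $\sum_ip_i\le\lambda$, and*

*(ii) $(2/5)^{2\ell}c_\ell^2\le\Gamma$ for every $\ell$.*

For some arms the resulting estimate will be biased or noisy, and the agent does not know which in advance. However, $0\le W\le1$, so the bias is at most $1-\mathbb E[W]$, which can be estimated from the same data. Alg. 1 detects these arms and pulls them directly. Below, $N_{<r}$ is the number of POMIS arms with fewer than $r$ releasable variables.

**Algorithm 1** (input: $G$, $\epsilon$, and an integer $r\ge1$)

1. Put $K_0=Ne^{-r/(25d)}$, $\alpha=\epsilon/8$ and $\Lambda=\ln(100N)$. Take $c_\ell$ from Lemma 6 with $\lambda=0.16\,r/d$ and $h=\lceil0.35\,r/d\rceil$.
2. Let $\mathbf A'$ be the set of POMIS arms with at least $r$ releasable variables. For each of their territories, let $\mathbf R'$ consist of the $r$ releasable variables of smallest index.
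3. Pull $t=\lceil48K_0\Lambda/\alpha^2\rceil$ independent, uniformly random POMIS arms.
4. For each $a=do(\mathbf x)\in\mathbf A'$, score each pull. If the pulled arm is $a_{\mathbf S}$ for some $\mathbf S\subseteq\mathbf R'$, and $\mathbf S$ took the values $\mathbf x[\mathbf S]$, the score is $\xi_a=N(2/5)^{|\mathbf S|}c_{|\mathbf S|}$. Otherwise $\xi_a=0$.
5. Let $\hat w_a,\hat\mu_a,\hat s_a$ be the averages of $\xi_a,\ \xi_aY,\ \xi_a^2$. *Accept* $a$ if $\hat s_a\le6K_0$ and $\hat w_a\ge1-2\alpha$.
6. If more than $N_{<r}+(20+1/\alpha)K_0$ POMIS arms are not accepted, stop with an arbitrary output. Otherwise pull each of them $\lceil2\Lambda/\epsilon^2\rceil$ times, and let $\hat\mu_a$ be its average reward.
7. Return an arm maximizing $\hat\mu_a$.

**Theorem 7 (Every diagram).** *For every $G$ and $r\ge1$, Alg. 1 makes*
$$O\!\Big(\big(N_{<r}+Ne^{-r/(25d)}\big)\,\epsilon^{-3}\log(2N)\Big)$$
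*pulls with full feedback. In every conforming SCM, with probability at least $3/4$, it estimates all $N$ means to within $\epsilon/2$, and so returns an $\epsilon$-optimal arm.*

With Prop. 3, this gives a bound that can be read off the list of POMISs.

**Corollary 8.** *For every $G$ with $L=\ln(N/N_{\max})>0$,*
$$m_\epsilon(G)=O\!\left(N\exp\!\Big(-\frac{L}{100\,d\ln(4n/L)}\Big)\,\epsilon^{-3}\log(2N)\right).$$

Thus, for fixed $d$, $\epsilon$ and $\delta>0$, every diagram with $N\ge e^{\delta n}N_{\max}$ can be solved with exponentially fewer pulls than it has POMIS arms.

On a complete diagram, Alg. 1 does not depend on the order of the variables. An agent can therefore improve on exhaustive search with no causal knowledge.

**Corollary 9 (Unknown diagram).** *There is an agent that, given only $n$, $d$ and $\epsilon$, finds an $\epsilon$-optimal arm with probability at least $3/4$ in every acyclic SCM, using $O\big((d+0.97)^n\,\epsilon^{-3}\,n\log d\big)$ pulls with full feedback.*

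On the bow star the natural values are independent. The threshold can then be tuned to each arm, which brings the base much closer to that of Thm. 4.

**Theorem 10 (Bow star).** $m_\epsilon(B_n)=O\big((d+5/8)^n\,2^{\sqrt{6n\ln(4/\epsilon)}}\,\epsilon^{-2}\,n\log d\big)$.

## 5 Consequences for cumulative regret

The cumulative regret over $H$ rounds is $H\max_a\mu_a$ minus the expected total reward. Our bounds constrain how long it can remain linear.

**Corollary 11.** *(i) Suppose $(d+1/3)^n\ge256$. On $B_n$, every agent has worst-case regret above $H/64$ whenever $1\le H<(d+1/3)^n/2$. With reward feedback, this holds whenever $1\le H<(d+1)^n/2$.*

*(ii) With full feedback and no knowledge of the diagram, for every $\epsilon$ some agent has regret at most $2\epsilon H+O\big((d+0.97)^n\epsilon^{-3}\log(1/\epsilon)\,n\log d\big)$.*

The POMIS-based kl-UCB and Thompson sampling of Lee and Bareinboim [2018] use reward feedback. For fixed $d$, they therefore need an exponentially longer horizon on $B_n$ than the agent in (ii) to guarantee a small constant average regret.

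## 6 Conclusions

The POMIS characterization says which intervention sets can be optimal. We showed that the cost of finding a good arm is a different quantity. With full feedback and fixed accuracy, confounding raises the exponential base on the bow star from $d$ to a value between $d+1/3$ and $d+5/8$, and no diagram raises it above $d+0.97$. Two questions remain open: the exact base on the bow star, and whether any diagram is exponentially harder.

---

# Supplementary Material

## Appendix A Overlap among POMIS arms

*Proof of Prop. 1.* Let $\mathbf T$ be a territory with border $\mathbf X$. By (T1), the ancestors of $Y$ in $G_{\overline{\mathbf X}}$, including $Y$, are $\mathbf T\cup\mathbf X$. No edge of that graph has an arrowhead in $\mathbf X$. Together with (T2), this shows that the MUCT is $\mathbf T$. Hence $\mathbf X$ is a POMIS and determines $\mathbf T$.

Conversely, let $\mathbf X$ be a POMIS, and let $\mathbf T$ be the MUCT of $G_{\overline{\mathbf X}}$. It satisfies (T2) by construction. It satisfies (T1) because it is closed under children among the ancestors of $Y$. It is disjoint from $\mathbf X$, so its parents are the same in $G$ and $G_{\overline{\mathbf X}}$. Its border is therefore $\mathbf X$.

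Finally, $N=(d+1)^n$ if and only if all $2^n$ sets containing $Y$ are territories. This holds if every $V_i$ is a bow. In the other direction, $\{V_i,Y\}$ is a territory only if $V_i$ is a bow. □

*Proof of Prop. 2.* Write $\mathbf X=\mathbf X(\mathbf T)$. Let $b_{\mathbf S}$ be the arm that sets $\mathbf X\setminus\mathbf S$ according to $\mathbf x$ and sets $\mathbf O\setminus\mathbf E$ to $0$. Its free variables, with $Y$, form the set $\mathbf F=\mathbf T\cup\mathbf E\cup\mathbf S$. Let $\mathbf T_{\mathbf S}$ consist of the variables with a directed path to $Y$ inside $\mathbf F$. Then $\mathbf T\cup\mathbf S\subseteq\mathbf T_{\mathbf S}$, and (T1) holds.

Each $V\in\mathbf T_{\mathbf S}\setminus\mathbf T$ ends a directed path in $\mathbf E\cup\{V\}$, possibly of length zero, that starts at a variable attached to $\mathbf T$. This whole path lies in $\mathbf T_{\mathbf S}$, which gives (T2). So $\mathbf T_{\mathbf S}$ is a territory.

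A parent of $\mathbf T_{\mathbf S}$ that lies in $\mathbf F$ belongs to $\mathbf T_{\mathbf S}$. Hence $b_{\mathbf S}$ sets the entire border of $\mathbf T_{\mathbf S}$. Let $a_{\mathbf S}$ be the POMIS arm that sets this border to the same values. By induction along a topological order, $a_{\mathbf S}$ and $b_{\mathbf S}$ produce the same values on $\mathbf T_{\mathbf S}$ for every unit. Since $\mathbf T_{\mathbf S}\cap\mathbf X=\mathbf S$, the arms $a_{\mathbf S}$ are distinct. Also $\mathbf T_\emptyset=\mathbf T$, so $a_\emptyset=a$.

For $V\in\mathbf R(\mathbf T)$, evaluate $f_V$ at $\mathbf u$ and at the values that the parents of $V$ take under $b_\emptyset$. Let $Z_V$ indicate that the result equals $\mathbf x[V]$.

(i) If $Z_{\mathbf S}=1$, induction shows that $b_{\mathbf S}$ and $b_\emptyset$ produce identical values everywhere. If $Z_{\mathbf S}=0$, let $V$ be the first member of $\mathbf S$ in topological order with $Z_V=0$. The two arms agree on all earlier variables, so $V\ne\mathbf x[V]$ under $b_{\mathbf S}$. Both conclusions transfer to $a_{\mathbf S}$ because $\mathbf S\cup\{Y\}\subseteq\mathbf T_{\mathbf S}$.

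(ii) The value that is compared with $\mathbf x[V]$ depends only on $\mathbf u$ and on coordinates of $\mathbf x$ earlier than $V$. Given those coordinates, $Z_V=1$ with probability $1/d$. □

*Proof of Prop. 3.* Let $\mathbf T\neq\mathbf T'$ be territories, say with $\mathbf T'\not\subseteq\mathbf T$. By (T2) for $\mathbf T'$, some variable of $\mathbf T'\setminus\mathbf T$ is attached to $\mathbf T$. By (T1), it has a directed path to $Y$ inside $\mathbf T'$. This path meets $\mathbf X(\mathbf T)$ before it enters $\mathbf T$. Let $V$ be its first variable in $\mathbf X(\mathbf T)$. Any earlier variables of the path lie in $\mathbf E$, so $V\in\mathbf R(\mathbf T)$. But $V\in\mathbf T'$, so $V\notin\mathbf R(\mathbf T')$. □

## Appendix B Lower bounds on the number of pulls

All of our hard models have the following form. Each bow $V_i$ has the mechanism $V_i=U_i$, where $U_i$ is uniform on $\{0,\dots,d-1\}$ and shared with $Y$. Every other $V_i$ has the constant mechanism $0$. The reward is binary, with
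$$\Pr(Y=1\mid\mathbf v,\mathbf u)=\tfrac12+\Delta\,g(\mathbf v,\mathbf u).$$
Here $g$ is a function of the parents of $Y$ and of the $U_i$, with values in $[-1,1]$, and $Y$ uses private randomness. This model, denoted by $M_g$, conforms to $G$.

Let $o$ be the part of the feedback other than $Y$. It is empty under reward feedback. Its law under an arm $b$ does not depend on $g$. Put $\beta_g(b,o)=\mathbb E[g\mid b,o]$.

**Lemma 12.** *Let $0<\tau\le1$ and $Q\ge256$. Suppose a random function $g$ satisfies the following:*

*(a) for every realization of $g$, the mean of $g$ under some arm is at least $\tau/2$;*

*(b) $\mathbb E_g[\beta_g(b,o)^2]\le4\tau^2/Q$ for every arm $b$ and every possible $o$.*

*Then, for $\epsilon\le\tau/16$, finding an $\epsilon$-optimal arm with probability $3/4$ in every conforming SCM requires at least $Q/(342\epsilon^2)$ pulls.*

*Proof.* Take $\Delta=4\epsilon/\tau\le1/4$. By (a), the best mean in $M_g$ is at least $1/2+2\epsilon$. So an $\epsilon$-optimal arm $b$ has $\mathbb E_o\beta_g(b,o)\ge\tau/4$. By (b) and the inequalities of Jensen and Markov, a fixed arm has this property with probability at most $64/Q\le1/4$ over $g$.

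Consider an agent making $m$ pulls. Let $P_g$ be the law of its history and output in $M_g$, and let $P_0$ be the law when $g\equiv0$. For $|z|\le1/4$, the divergence between Bernoulli laws satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+z)=-\tfrac12\ln(1-4z^2)\le\tfrac83z^2.$$
The chain rule and (b) give
$$\mathbb E_g\mathrm{KL}(P_0\Vert P_g)\le m\cdot\frac83\Delta^2\cdot\frac{4\tau^2}{Q}=\frac{512\,\epsilon^2m}{3Q}.$$
Under $P_0$ the output is independent of $g$. By the inequalities of Pinsker and Jensen, the success probability averaged over $g$ is at most $1/4+\sqrt{256\epsilon^2m/(3Q)}$. This reaches $3/4$ only if $m\ge3Q/(1024\epsilon^2)$. □

Let $\psi(v,u)=1$ if $v=u$, and $\psi(v,u)=-1/(d-1)$ otherwise. If the bow $V_i$ is free, then $\psi(V_i,U_i)=1$. If it is set, then $\psi(V_i,U_i)$ has mean zero. Moreover, given $b$ and $o$, the $U_i$ of the bows set by $b$ remain independent and uniform.

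*Proof of Thm. 4.* Put
$$A=4^{1/d}\Big(1-\frac1{2d}\Big)^2,\qquad B=\frac{4^{1/d}}4<A,\qquad D=1+\frac{d-B}{A}.$$
Draw a hidden arm with independent coordinates. Each bow is set to each of its $d$ values with probability $1/(AD)$, and is left free with the remaining probability $(1-B/A)/D$. Let $J$ index the bows that are set, and let $x_i$ be their values. Set the other $n_0$ parents to a uniform vector $\mathbf z$. Writing $\mathbf v_0$ for the values of those parents, define
$$g=\mathbf 1[\mathbf v_0=\mathbf z]\prod_{\text{bows }i\notin J}\psi(v_i,u_i)\prod_{i\in J}\mathbf 1[v_i=x_i]\cdot\mathbf 1\big[k\le|J|/d+1\big],$$
where $k=\#\{i\in J:u_i=x_i\}$.

Under the hidden arm, $g$ equals its last factor, and $k\sim\mathrm{Bin}(|J|,1/d)$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ [Kaas and Buhrman, 1980]. So (a) holds with $\tau=1$.

For (b), fix $b$ and $o=\mathbf v$. If $b$ sets a bow outside $J$, then $\beta_g=0$. Otherwise every factor $\psi$ equals $1$, and we bound the last factor of $g$ by $2^{|J|/d+1-k}$. Suppose $v_i=x_i$ for all $i\in J$, since otherwise $\beta_g=0$. An index $i\in J$ contributes to $k$ with certainty if $b$ leaves $V_i$ free. It contributes independently with probability $1/d$ if $b$ sets $V_i$. Taking the conditional expectation and squaring gives
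$$\beta_g(b,o)^2\le4\cdot\mathbf 1[\mathbf v_0=\mathbf z]\prod_{\text{bows }i}\gamma_i,$$
where $\gamma_i$ is as follows.

| | $i\in J$ | $i\notin J$ |
|---|---|---|
| $b$ sets $V_i$ | $A\,\mathbf 1[x_i=v_i]$ | $0$ |
| $b$ leaves $V_i$ free | $B\,\mathbf 1[x_i=v_i]$ | $1$ |

Now average over the hidden arm. In the first row, $\mathbb E\gamma_i=A/(AD)=1/D$. In the second row, $\mathbb E\gamma_i=B/(AD)+(1-B/A)/D=1/D$. By independence, $\mathbb E_g\beta_g^2\le4d^{-n_0}D^{-n_1}$.

It remains to check that $D\ge d+1/3$. With $t=1/d$, this is equivalent to
$$4^{-t}\ge\frac t4+\Big(1-\frac{2t}3\Big)\Big(1-\frac t2\Big)^2=1-\frac{17}{12}t+\frac{11}{12}t^2-\frac16t^3.$$
Equality holds at $t=1/2$. For $0<t\le1/3$, Taylor's theorem gives $4^{-t}\ge1-1.387t+0.96t^2-0.445t^3$. The difference of the two sides is then at least $t(0.029+0.043t-0.279t^2)$, which is positive. Lemma 12 completes the proof. □

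*Proof of Thm. 5.* Median elimination finds an $\epsilon$-optimal arm among $N$ arms, with probability $3/4$, from $O(N/\epsilon^2)$ rewards [Even-Dar et al., 2006]. This gives both upper bounds.

For the lower bounds, encode an arm as a word over $\{0,\dots,d-1,*\}$, where $*$ means free. Draw $a$ uniformly, and let $g=\prod_i\phi_{a_i}(v_i,u_i)$.

(i) Take $\phi_*=\psi$. Take $\phi_x(v,u)=1$ if $v=x$, and $\phi_x(v,u)=-\psi(v,u)/(d-1)$ otherwise. The mean of $\phi_x$ is $1$ if the variable is set to $x$, and $0$ if it is set to another value. If the variable is free, the mean is $\frac1d-\frac{d-1}d\cdot\frac1{d-1}=0$. Under reward feedback, therefore, $\beta_g(b,o)=\mathbf 1[b=a]$. Apply Lemma 12 with $\tau=1$ and $Q=N$.

(ii) Take $\phi_*=(1-1/d)\psi$ and $\phi_x(v,u)=\mathbf 1[v=x,\ u\ne x]$. Under full feedback, the conditional mean of the $i$-th factor is $(1-1/d)\mathbf 1[b_i=a_i]$. Hence $\beta_g(b,o)=\tau\mathbf 1[b=a]$ with $\tau=(1-1/d)^n$. Apply Lemma 12 with $Q=N$. □

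In (ii), the models $M_g$ and $M_0$ induce the same distribution of $\mathbf V$ under every arm except $a$, and they disagree on $\mu_a$. This is the non-identifiability claimed in the introduction.

## Appendix C Algorithms with fewer pulls than arms

*Proof of Lemma 6.* Let $z$ be uniform on the complex circle $|z|=\sqrt2$. Since $z/(z-1)=\sum_{i\ge0}z^{-i}$ there, we have $\mathbb E[z^{j+1}/(z-1)]=\mathbf 1[j\ge0]$ for every integer $j$. Averaging over the Poisson variable, and then taking differences in $k$, gives
$$F(k)=\mathbb E\Big[\frac z{z-1}z^{k-h}e^{\lambda(z-1)}\Big],\qquad c_\ell=\mathbb E\Big[\frac z{z-1}(z-1)^\ell z^{-h}e^{\lambda(z-1)}\Big].$$
On the circle, $|z/(z-1)|^2\le2/(\sqrt2-1)^2<12$. By Cauchy–Schwarz,
$$c_\ell^2\le12\cdot2^{-h}\,\mathbb E\big[|z-1|^{2\ell}e^{2\lambda\operatorname{Re}(z-1)}\big].$$
For (i), note that
$$\sum_{\mathbf S}\prod_{i\in\mathbf S}p_i|z-1|^2=\prod_i\big(1+p_i|z-1|^2\big)\le e^{\lambda|z-1|^2},$$
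and that $|z-1|^2+2\operatorname{Re}(z-1)=|z|^2-1=1$. For (ii), use $\frac25|z-1|\le\frac25(1+\sqrt2)<1$ and $2\operatorname{Re}(z-1)<1$. □

*Proof of Thm. 7.* Put $\rho=r/d$ and $\eta=e^{-\rho/25}$, so that $K_0=N\eta$. Since $0.35\ln2-0.16>0.08$, the constant of Lemma 6 satisfies $\Gamma\le12\eta^2$.

(Bias) For $a\in\mathbf A'$, let $k=\sum_{V\in\mathbf R'}Z_V$ and
$$W_a(\mathbf u)=\sum_{\mathbf S\subseteq\mathbf R'}(2/5)^{|\mathbf S|}c_{|\mathbf S|}Z_{\mathbf S}=\sum_\ell c_\ell(2/5)^\ell\binom k\ell.$$
The right side is the mean of $F(k')$ for $k'\sim\mathrm{Bin}(k,2/5)$. Hence $0\le W_a\le1$. By Prop. 2(i), $\mathbb E\xi_a=\mathbb EW_a$ and $\mathbb E[\xi_aY]=\mathbb E[W_aY_a]$. Therefore
$$0\le\mu_a-\mathbb E[\xi_aY]\le1-\mathbb E\xi_a.\tag{1}$$

Fix a territory and a unit, and draw $\mathbf x$ uniformly. By Prop. 2(ii), $k'\sim\mathrm{Bin}(r,2/(5d))$. Since $h-1<0.35\rho$, the average of $1-W_a$ is
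$$\Pr\big(k'+\mathrm{Poi}(\lambda)\le h-1\big)\le(8/5)^{0.35\rho}\,\mathbb E\big[(5/8)^{k'+\mathrm{Poi}(\lambda)}\big]\le e^{(0.35\ln1.6-0.21)\rho}\le\eta.$$
Averaging over units and summing over territories gives
$$\sum_{a\in\mathbf A'}(1-\mathbb E\xi_a)\le K_0.\tag{2}$$

(Variance) The arms $a_{\mathbf S}$ are distinct, so
$$\mathbb E\xi_a^2=N\sum_{\mathbf S\subseteq\mathbf R'}(2/5)^{2|\mathbf S|}c_{|\mathbf S|}^2\,\mathbb EZ_{\mathbf S}.$$
By Prop. 2(ii), the average of $\mathbb EZ_{\mathbf S}$ over $\mathbf x$ is $d^{-|\mathbf S|}$. Apply Lemma 6 with $r$ weights $p_i=4/(25d)$, whose sum is $\lambda$. Its two parts give
$$\sum_{a\in\mathbf A'}\mathbb E\xi_a^2\le12K_0^2,\qquad|\xi_a|\le4K_0.\tag{3}$$

(Concentration) We use the empirical Bernstein inequality [Audibert et al., 2009, Thm. 1]. Take $t$ i.i.d. samples in an interval of length $I$, with empirical variance $\hat v$ (normalized by $t$). With probability at least $1-3e^{-\Lambda}$, their average is within $\sqrt{2\hat v\Lambda/t}+3I\Lambda/t$ of their mean.

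Apply this to $\xi_a$ and $\xi_aY$ for all $a\in\mathbf A'$, with $I=8K_0$ and $\hat v\le\hat s_a$. With probability at least $0.94$, every arm with $\hat s_a\le6K_0$ satisfies, at step 5,
$$|\hat w_a-\mathbb E\xi_a|\le\alpha,\qquad|\hat\mu_a-\mathbb E[\xi_aY]|\le\alpha.$$
By (3) and Markov's inequality, $\sum_a\hat s_a\le120K_0^2$ with probability at least $0.9$. Assume that both events hold.

An accepted arm has $\mathbb E\xi_a\ge1-3\alpha$. By (1), its estimate is within $4\alpha=\epsilon/2$ of $\mu_a$. At most $20K_0$ arms have $\hat s_a>6K_0$. Every other rejected arm of $\mathbf A'$ has $1-\mathbb E\xi_a>\alpha$, and by (2) there are at most $K_0/\alpha$ of these. So step 6 does not stop early.

By Hoeffding's inequality, the direct estimates are all within $\epsilon/2$, except with probability at most $2Ne^{-\Lambda}=0.02$. The total failure probability is at most $0.18$. Since some POMIS arm is optimal, the returned arm is $\epsilon$-optimal.

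The bound on pulls follows from steps 3 and 6. Rounding is harmless because $N_{<r}+K_0\ge1$: either $N_{<r}=N$, or $N\ge d^r$ and then $K_0\ge1$. □

*Proof of Cor. 8.* There are at most $2^n$ POMISs, so $L\le n\ln2$. Put $y=L/(4n)<1/e$ and $r=\lceil L/(4\ln(1/y))\rceil$. By Prop. 3, the number of POMISs with fewer than $r$ releasable variables is at most
$$\sum_{j<r}\binom nj\le y^{-(r-1)}(1+y)^n\le e^{L/2}.$$
Hence $N_{<r}\le N_{\max}e^{L/2}=Ne^{-L/2}$. Both terms in Thm. 7 are therefore at most $N\exp\big(-L/(100d\ln(1/y))\big)$. □

*Proof of Cor. 9.* Every acyclic SCM conforms to a diagram with all bidirected edges and all forward edges of some order ending in $Y$. In such a diagram, every set containing $Y$ is a territory and $\mathbf O$ is empty. Every border variable is releasable, and $a_{\mathbf S}$ is simply $a$ with $\mathbf S$ left free. So Alg. 1 is the same for every order.

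Take $r=\lceil0.85\,nd/(d+1)\rceil$. A uniform arm sets $\mathrm{Bin}(n,d/(d+1))$ variables. Since $0.15\,d/(d+1)\ge0.1$, Hoeffding's inequality gives $N_{<r}\le Ne^{-0.02n}$. Both terms in Thm. 7 are thus at most
$$\big((d+1)e^{-0.034/(d+1)}\big)^n\le(d+0.97)^n.\qquad\square$$

*Proof of Thm. 10.* Let $q_{i,x}=\Pr(V_i=x)$ under the empty intervention. After $O(n^2\log(nd))$ pulls of that arm, the empirical distributions satisfy $|\hat q_{i,x}-q_{i,x}|\le1/n$ for all $i,x$, with probability at least $7/8$. Condition on such estimates.

Put $\sigma_{i,x}=1-\frac38\hat q_{i,x}$ and $D=d+5/8$, so that $1+\sum_x\sigma_{i,x}=D$. Draw all further arms from the product distribution $\pi$ that leaves $V_i$ free with probability $1/D$ and sets it to $x$ with probability $\sigma_{i,x}/D$.

Fix an arm $a$ that sets $V_i=x_i$ for $i\in J$. Abbreviate $q_{i,x_i},\hat q_{i,x_i},\sigma_{i,x_i}$ as $q_i,\hat q_i,\sigma_i$. On $B_n$ the $V_i$ have no parents and share no exogenous variables. So the indicators $Z_i$ of Prop. 2 are independent Bernoulli$(q_i)$ variables. Let $k$ be their sum, and apply Lemma 6 with
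$$\lambda=1+\sum_{i\in J}\hat q_i\sigma_i,\qquad h=\Big\lceil\sum_{i\in J}\hat q_i(1+\sigma_i)-s\Big\rceil,\qquad s=\sqrt{6n\ln(4/\epsilon)}.$$
Give a pull the score $\xi_a=c_{|\mathbf S|}/\pi(a_{\mathbf S})$ if its arm is $a_{\mathbf S}$ and $\mathbf S$ took the values $\mathbf x[\mathbf S]$. Give it the score $0$ otherwise. By Prop. 2(i), $\mathbb E[\xi_aY]=\mathbb E[F(k)Y_a]$.

(Bias) The variable $k+\mathrm{Poi}(\lambda)$ has mean $\nu\le3n$, and $h-1<\nu-s$. The Chernoff bound for its lower tail gives
$$|\mu_a-\mathbb E[\xi_aY]|\le1-\mathbb EF(k)\le e^{-s^2/(2\nu)}\le\epsilon/4.$$

(Variance) We have $\pi(a_{\mathbf S})=D^{-n}\prod_{i\in J\setminus\mathbf S}\sigma_i$ and $\sum_{i\in J}q_i\sigma_i\le\lambda$. By Lemma 6(i),
$$\mathbb E\xi_a^2=\frac{D^n}{\prod_{i\in J}\sigma_i}\sum_{\mathbf S\subseteq J}c_{|\mathbf S|}^2\prod_{i\in\mathbf S}q_i\sigma_i\le12e\cdot2^sD^n\prod_{i\in J}\frac{e^{\hat q_i\sigma_i}}{\sigma_i\,2^{\hat q_i(1+\sigma_i)}}.$$
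Each factor of the last product is at most $1$. To see this, use $-\ln(1-y)\le y+\frac45y^2$ for $0\le y\le3/8$. With $q=\hat q_i$, the logarithm of the factor is at most
$$\Big(\frac{11}8-2\ln2\Big)q+\Big(\frac9{80}-\frac38(1-\ln2)\Big)q^2,$$
and both coefficients are negative.

By Chebyshev's inequality, the average of $\xi_aY$ over $O(2^sD^n/\epsilon^2)$ pulls is within $\epsilon/4$ of its mean with probability at least $3/4$. Take the median over $O(n\log d)$ independent batches, using the same batches for all arms. By Hoeffding's inequality and a union bound, all $(d+1)^n$ means are then estimated to within $\epsilon/2$ with probability at least $7/8$. Return an arm with the largest estimate. □

## Appendix D Consequences for cumulative regret

*Proof of Cor. 11.* (i) Suppose an agent has regret at most $H/64$ in every conforming SCM. By Markov's inequality, the arm it plays in a uniformly random round is $1/16$-optimal with probability at least $3/4$. So $H\ge m_{1/16}(B_n)$, and under reward feedback $H\ge m^Y_{1/16}(B_n)$. Thm. 4 and the proof of Thm. 5(i) bound these below by $\frac{256}{342}(d+1/3)^n$ and $\frac{256}{342}(d+1)^n$, respectively.

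(ii) Run the estimator of Cor. 9 independently $O(\log(1/\epsilon))$ times, and take the median estimate for each arm. With probability at least $1-\epsilon$, a majority of the runs succeed, and then every median is within $\epsilon/2$ of the true mean. Play an arm with the largest median in all remaining rounds. Each such round has expected regret at most $2\epsilon$. □
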